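# The Exact Cost of Protecting Network Parameters with Local Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a graph shift operator (GSO) can be protected from system identification (SI) when each of $n$ nodes randomizes its own input and the outputs of a graph filter are released. Nodes act independently, but may use any noise law with any dependence over time. We consider a finite family of invertible filters satisfying a coupling condition, white Gaussian inputs known to the adversary, and $0<\delta\le 1/(3n)$. We find the least asymptotic $(\epsilon,\delta)$-differential privacy (DP) loss per snapshot at which the inputs remain recoverable to a given mean square error. It is the strictly positive value of an explicit convex program. Gaussian noise attains it, in general with coding and a rare decoy step. For the diffusion filter $(I-\tau S)^{-1}$, under explicit conditions on the degrees and on $(\epsilon,\delta)$, we also show that a node can convey $\Theta\big(\epsilon^2/[\tau^2(\epsilon+\ln(1/\delta))]\big)$ nats about its input, and no more, however long the horizon.

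**Keywords:** Graph Filters, Differential Privacy, System Identification, Privacy–Utility Trade-off

## 1. Introduction

Signals measured on a network carry information about the network itself. In the graph filter model, $T$ snapshots on $n$ nodes take the form
$$Y=H(S)X,\qquad X,Y\in\mathbb R^{n\times T},\tag{1}$$
where $S$ is the GSO and $X$ is the excitation. Blind SI methods can estimate $S$ without observing $X$ [2].

Campbell et al. [1] observed that $X$ is often a noisy version of a sensitive input $U$. They asked whether this noise can also protect $S$ while keeping the mean square error (MSE) small. Their general bound is a Rényi divergence, which they make explicit for Gaussian noise. This leaves open how much a better noise law could gain. We answer that question for mechanisms in which the nodes act independently.

### 1.1 Network Privacy from Randomized Inputs

**Definition 1 ($(\epsilon,\delta)$-DP [3]).** A randomized release $\mathcal M(S)$ is $(\epsilon,\delta)$-DP if, for all adjacent $S,S'$ and all measurable $E$,
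$$\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta .$$

The guarantee in [1] carries a factor $nT$. It was extended to AC power flow with log-normal loads in [4, 5], where part of the bound persists at every noise level. These are upper bounds for particular noise laws. Earlier, [6] protected a consensus topology with measurement noise, and [7] designed noise to degrade the identification of finite impulse response systems. The closest information-theoretic problem is masking the state of a compound channel [8], which has a single sender.

To our knowledge, no previous work gives the optimal trade-off for (1), or a lower bound valid for all node-wise noise laws. Under the assumptions of Section 2, we prove the following.

- Theorem 1 gives the exact asymptotic privacy loss per snapshot at each MSE, for white Gaussian inputs and $0<\delta\le1/(3n)$. Heavy tails, temporal correlation, and discrete or fractal noise cannot improve on its Gaussian construction.
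- Corollary 1 evaluates this loss for weakly coupled diffusion filters. Uncoded noise is optimal when the relative MSE is below $0.278\ldots$, and coding helps above that value.
- Theorem 2 treats a fixed privacy budget for diffusion filters, up to absolute constants.

The lower bound is modeled on the entropy power inequality, whose use in blind identification goes back to [9]. Following Lieb [10], we approach it through the sharp Young inequality, which here supplies the high-probability bounds that DP requires. We cannot simply assume densities: in interference networks, singular inputs can outperform all inputs with densities [11]. We handle singular laws with a rigidity lemma in the spirit of the Darmois–Skitovich theorem. Its proof uses inverse sumset theory, as in [12, 13].

#### 1.1.1 Application domain

In a power system, the rows of $U$ are customer load profiles, and (1) is the DC power flow model. A mechanism is local when each meter perturbs its own profile. The experiment in [1] uses noise of this kind, and the synthetic loads in [4, 5] are also drawn independently across buses. A data owner may hope that a richer model of each profile will hide the grid better. For the linear model, our results give the limit of that approach.

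## 2. Problem Formulation

Let $n\ge2$, and fix a finite set of GSOs with a symmetric adjacency relation, such as differing in one edge. Assume each $H(S)$ is invertible. The true input $U$ has independent rows $u_1,\dots,u_n\in\mathbb R^T$.

**Definition 2 (local mechanism).** A local mechanism draws the rows $x_i\in\mathbb R^T$ of $X$ independently given $U$. The law of $x_i$ may depend on $i$ and $u_i$ in any measurable way, but not on $S$ or on the other inputs.

As in [1], the adversary knows the true input. We therefore call the mechanism $(\epsilon,\delta)$-DP if the pair $(U,Y)$ satisfies Definition 1. Put
$$\mathcal G=\{H(S')^{-1}H(S): S,S'\text{ adjacent}\}.$$
Multiplying the release by $H(S')^{-1}$ shows that DP is equivalent to
$$\Pr[(U,GX)\in E]\le e^\epsilon\Pr[(U,X)\in E]+\delta\quad\text{for all }E\text{ and }G\in\mathcal G.\tag{2}$$
A guarantee for every fixed $U$ implies (2), so our lower bounds also apply to such guarantees.

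**Definition 3 (coupling).** A set of invertible matrices is *coupled* if both of the following hold:

1. Every member has nonzero diagonal entries.
2. The digraph with an arc $j\to i$ whenever $i\ne j$ and some member has $G_{ij}\ne0$ is strongly connected.

We assume that $\mathcal G$ is coupled. The first condition holds if $\|H(S)-H(S')\|<\sigma_{\min}(H(S'))$ for adjacent pairs. The second holds if $\mathcal G$ is invariant under relabeling the nodes and contains a non-diagonal matrix.

Our running example is the **diffusion family**. Here $H(S)=(I-\tau S)^{-1}$, and $S$ ranges over the adjacency matrices of graphs of maximum degree at most $d$, with $d\ge1$ and $0<\tau d\le\frac12$. Changing the edge $\{i,j\}$ gives
$$G=I\pm\tau(e_ie_j^\top+e_je_i^\top)H(S).\tag{3}$$
The entries of $H(S)$ are nonnegative, its diagonal entries are at least $1$, and its row sums are at most $2$. Hence this family is coupled.

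Finally, a sequence of mechanisms indexed by $T$ is **$D$-faithful** if there are reconstruction maps $\hat u_i$ with
$$\Pr\big[\|\hat u_i(x_i)-u_i\|^2\le TD\text{ for all }i\big]\to1 .$$
The goal is to find the least $\epsilon$ compatible with $D$-faithfulness.

## 3. Analysis

We first need densities for an arbitrary law $\mu_i$ on $\mathbb R^T$. For an affine subspace $A$, possibly a point, let $\mu_i^A$ be the part of $\mu_i$ that is absolutely continuous with respect to Lebesgue measure on $A$. These parts are mutually singular, so only countably many are nonzero. The remainder $\mu_i^0$ is singular to Lebesgue measure on every affine subspace. Choose disjoint Borel carriers $C_{i,A}\subset A$ and $C_i^0$ for all these measures.

For a linear subspace $V$, let $C_i(V)$ be the union of the $C_{i,A}$ over cosets $A$ of $V$. Let $m_V$ be the sum of the Lebesgue measures on the cosets of $V$. On $C_i(V)$, the law $\mu_i$ has a density with respect to $m_V$.

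**Lemma 1.** *Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, and let $\mathcal G_0$ be finite and coupled. Let $\nu$ be a finite measure with $\nu\ll\mu$ and $G_*\nu\ll\mu$ for all $G\in\mathcal G_0$. Then, for $\nu$-almost every $X$, there is a single subspace $V$ such that $x_i$ and $(GX)_i$ lie in $C_i(V)$ for all $i$ and all $G\in\mathcal G_0$.*

The proof is in Section 3.1.

We also use the sharp Young inequality [14, 15]. Let $\dim V=k$, let $0<s<1$, and let $\lambda$ be a probability vector. For nonnegative $m_V$-integrable functions $q,g_j$,
$$\int q\Big(\sum_jy_j\Big)^s\prod_j g_j(y_j)^{1-s\lambda_j}\,dm_V(y_j)\le K^k\Big(\int q\Big)^s\prod_j\Big(\int g_j\Big)^{1-s\lambda_j},\tag{4}$$
where $K=B(s)\prod_jB(1-s\lambda_j)$ and $B(c)^2=(1-c)^{1-c}/c^c$. The Euclidean case follows by iterating the two-function inequality. To obtain (4), apply that case on each tuple of cosets, and then apply Young's inequality with constant $1$ on the discrete group $\mathbb R^T/V$.

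Write $h(\lambda)=-\sum_j\lambda_j\ln\lambda_j$. Expand $(1-x)\ln(1-x)$ in a power series and use $1-\lambda_i^r\le r(1-\lambda_i)$. For any $i$, this gives
$$2\ln K=-s\,h(\lambda)+\sum_{r\ge2}\frac{s^r(1-\sum_j\lambda_j^r)}{r(r-1)}\le-s\big[h(\lambda)+(1-\lambda_i)\ln(1-s)\big].\tag{5}$$

In the next lemma, the pairs $(w_i,x_i)$ are independent and each $w_i$ takes finitely many values. Write $W=(w_1,\dots,w_n)$. The information density $\iota_i$ is the log-likelihood ratio of the joint law of $(w_i,x_i)$ to the product of its marginals.

**Lemma 2.** *Suppose (2) holds, with $W$ in place of $U$, for all $G$ in a finite coupled set $\mathcal G_0$. Fix $0<s<1$, $t>0$, and a finite set $\Lambda$ of probability vectors. Outside an event of probability at most $|\mathcal G_0|\big(\delta+(1+n|\Lambda|)e^{-t}\big)$, there are an integer $0\le k\le T$ and real numbers $a_i,a'_{G,i}$ such that*
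$$\sum_i(a'_{G,i}-a_i)-k\ln|\det G|\le\epsilon+t,\tag{6}$$
$$a'_{G,i}\ge\sum_j\lambda_jz_j+\frac k2h(\lambda)-\frac ts.\tag{7}$$
*These hold for all $G\in\mathcal G_0$, all $i$, and all $\lambda\in\Lambda$ supported on $\{j:G_{ij}\ne0\}$, where*
$$z_i=a_i+\tfrac k2\ln G_{ii}^2,\qquad z_j=a_j+\iota_j+\tfrac k2\ln\big((1-s)G_{ij}^2\big)\quad(j\ne i).$$
*If the $x_i$ have Lebesgue densities, then $k=T$.*

*Proof.* Let $P$ and $P_G$ be the laws of $(W,X)$ and $(W,GX)$, and let $\mu_i$ be the law of $x_i$. Let $E_G$ be the set where $dP_G/dP>e^{\epsilon+t}$, together with a $P$-null carrier of the singular part of $P_G$. Then $P(E_G)\le e^{-\epsilon-t}$, so (2) gives $P_G(E_G)\le\delta+e^{-t}$.

Restrict to the event that $(W,GX)\notin E_G$ for all $G\in\mathcal G_0$. The restricted law $\nu$ of $X$ satisfies $\nu\le\mu$ and $G_*\nu\le e^{\epsilon+t}\mu$. Lemma 1 therefore supplies a subspace $V$. Set $k=\dim V$.

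Let $f_{i,V}$ and $f_{i,V}(\cdot|w)$ be the marginal and conditional densities of $x_i$ on $C_i(V)$, extended by zero. Define
$$a_i=-\ln f_{i,V}(x_i|w_i),\qquad a'_{G,i}=-\ln f_{i,V}((GX)_i|w_i).$$
The map $G$ multiplies volume on $V^n$ by $|\det G|^k$. Thus the left side of (6) equals $\ln(dP_G/dP)(W,GX)$, which proves (6).

Now fix $G,i,\lambda$ and condition on $w_i=w$. Let $J=\{j:G_{ij}\ne0\}$. The vectors $y_j=G_{ij}x_j$, $j\in J$, are independent. For each $V$, let $g_j$ be the sub-probability density of $y_j$ on the event $x_j\in C_j(V)$, and let $q=f_{i,V}(\cdot|w)$. Then
$$-\ln g_i(y_i)=a_i+k\ln|G_{ii}|,\qquad-\ln g_j(y_j)=a_j+\iota_j+k\ln|G_{ij}|\quad(j\ne i).$$
On the event $\Omega_V=\{x_j\in C_j(V)\text{ for all }j\in J\}$, define
$$Z=K^{-k}\,q\Big(\sum_jy_j\Big)^s\prod_jg_j(y_j)^{-s\lambda_j}.$$
Set $Z=0$ outside these disjoint events.

Both $q$ and $g_i$ have mass $\pi_V=\Pr[x_i\in C_i(V)\mid w]$. Hence (4) gives
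$$\mathbb E[Z\mathbf 1_{\Omega_V}\mid w]\le\pi_V^{\,s+1-s\lambda_i}\le\pi_V.$$
Summing over $V$ yields $\mathbb EZ\le1$, so $Z\le e^t$ except with probability $e^{-t}$. By (5), $Z\le e^t$ implies (7). A union bound finishes the proof. ∎

Utility enters through a standard change of measure [16]. If an event $F$ has probability at most $e^{-b}$ when $w_i$ and $x_i$ are drawn independently, then
$$\Pr[F,\ \iota_i\le b-t]\le e^{-t}.\tag{8}$$

For $v\in(0,\infty)^n$, define
$$\Phi_G(v,\rho)=\frac12\sum_i\ln\Big(G_{ii}^2+e^{2\rho}\sum_{j\ne i}G_{ij}^2\frac{v_j}{v_i}\Big)-\ln|\det G|,$$
$$\mathcal E(R)=\inf_{0<\theta\le1,\ v}\ \max_{G\in\mathcal G}\ \theta\,\Phi_G(v,R/\theta).\tag{9}$$
In the construction below, $v_i$ is the noise variance at node $i$, $\theta$ is the fraction of snapshots used, and $e^{2\rho}-1$ is the signal-to-noise ratio.

The function $\Phi_G(e^{2a},\rho)$ is convex in $(a,\rho)$, being a sum of log-sum-exp functions and a constant. Its perspective
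$$F_G(\theta,a)=\theta\,\Phi_G(e^{2a/\theta},R/\theta)$$
is therefore convex. Since we may set $a_1=0$, (9) is a convex program in $n$ variables. Its objective is $n$-Lipschitz in $R$.

**Theorem 1.** *Let $\mathcal G$ be finite and coupled, and let $U$ have i.i.d. $\mathcal N(0,1)$ entries. Fix $0<D<1$ and $0<\delta\le1/(3n)$, and put $R=\frac12\ln(1/D)$. Then $\mathcal E(R)>0$, and the following hold.*

*(a) Every $D$-faithful sequence of $(\epsilon_T,\delta)$-DP local mechanisms satisfies*
$$\liminf_{T\to\infty}\epsilon_T/T\ge\mathcal E(R).$$

*(b) For every $\eta>0$, some $D$-faithful sequence of local mechanisms is $(T(\mathcal E(R)+\eta),\delta)$-DP for all large $T$.*

*Proof.* **Positivity.** Hadamard's inequality for the matrix $(G_{ij}\sqrt{v_j/v_i})$ gives $\Phi_G(v,0)\ge0$. Take $i$ minimizing $v_i$, and take $G$ and $j\ne i$ with $G_{ij}\ne0$. Since $\ln(1-p+pe^{2\rho})\ge2p\rho$ for $p\in[0,1]$,
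$$\theta\,\Phi_G(v,R/\theta)\ge R\,\frac{G_{ij}^2}{G_{ii}^2+G_{ij}^2}.$$
There are finitely many such ratios, and all are positive.

**(a), Step 1: few pairs suffice.** The convex sets $\{F_G<\mathcal E(R)\}\subset\mathbb R^n$ have empty intersection. By Helly's theorem, so do at most $n+1$ of them. A strongly connected digraph has a strongly connected spanning subgraph with at most $2n-2$ arcs, namely the union of an in-tree and an out-tree. Adding one matrix for each such arc gives a coupled set $\mathcal G_0\subset\mathcal G$ with
$$|\mathcal G_0|\le3n-1,\qquad \max_{G\in\mathcal G_0}F_G\ge\mathcal E(R)\ \text{ everywhere}.\tag{10}$$

**Step 2: faithfulness forces information.** Fix a small $\eta>0$, and let $R_\eta=-\ln(\sqrt D+2\eta)-\eta$. If $u_i$ lies in the shell $1-\eta\le\|u_i\|^2/T\le2$, let $w_i$ be its nearest point in a finite $\eta\sqrt T$-net of the shell. Otherwise set $w_i=*$. Post-processing gives (2) for $W$.

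The event
$$\{w_i\ne*,\ \|w_i-\hat u_i(x_i)\|\le(\sqrt D+\eta)\sqrt T\}$$
has probability tending to $1$. If $x_i$ were independent of $u_i$, this event would place $u_i$ in the shell and in an independent ball of radius $(\sqrt D+2\eta)\sqrt T$. Bounding the volume of the ball and the Gaussian density on the shell, its probability would be at most
$$\big(2\pi e(\sqrt D+2\eta)^2\big)^{T/2}(2\pi)^{-T/2}e^{-T(1-\eta)/2}=e^{-T(R_\eta+\eta/2)}.$$
By (8), $\iota_i\ge TR_\eta$ for all $i$ with probability tending to $1$.

**Step 3: optimizing the weights.** For $k>0$,
$$\max_\lambda\Big[\sum_j\lambda_jz_j+\frac k2h(\lambda)\Big]=\frac k2\ln\sum_je^{2z_j/k}.$$
A finite grid $\Lambda$, depending only on $n$ and $\eta$, attains this maximum within $\eta k$ for every $z$. To see this, round the optimal weights down and give the remaining mass to a largest $z_j$. The linear term does not decrease, and $h$ is uniformly continuous.

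Apply Lemma 2 with $s=\eta$ and $t=\sqrt T$. Its exceptional probability is at most $1-1/(3n)+o(1)$. For large $T$, some outcome therefore satisfies (6), (7), and $\iota_i\ge TR_\eta$ for all $i$. If $k>0$ at this outcome, put $v_i=e^{2a_i/k}$. Substituting (7) into (6) gives, for all $G\in\mathcal G_0$,
$$\epsilon_T\ge k\,\Phi_G(v,TR_\eta/k)-nT\big(\eta-\tfrac12\ln(1-\eta)\big)-(1+n/\eta)\sqrt T.\tag{11}$$
By (10) and the Lipschitz bound, the maximum over $\mathcal G_0$ of the first term is at least $T[\mathcal E(R)-n(R-R_\eta)]$. This last bound holds for every real $k\in(0,T]$.

If $k=0$, then (7) gives $a'_{G,i}\ge\max_jz_j-t/s$. So (11) holds with its first term replaced by its limit as $k\downarrow0$ with $a$ fixed, and the same bound follows. Letting $T\to\infty$ and then $\eta\to0$ proves (a).

**(b), Construction.** Choose $\theta$, $v$ and $\rho>R/\theta$ with $\theta\max_G\Phi_G(v,\rho)<\mathcal E(R)+\eta$. Let $k=\lceil\theta T\rceil$. All nodes output zero after time $k$.

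Let $\xi_i\sim\mathcal N(0,I_k)$ be independent. The Gaussian channel with signal-to-noise ratio $e^{2\rho}-1$ has capacity $\rho$, and $\theta\rho>R$. Shannon's source and channel coding theorems [17] therefore give encodings $c_i=c_i(u_i)\in\mathbb R^k$ such that, with probability tending to $1$,

- $\|c_i\|^2\le k(e^{2\rho}-1)+o(k)$, and
- $u_i$ is recovered from $c_i+\xi_i$ with squared error at most $TD$.

When $\theta=1$, the uncoded choice $c_i=\sqrt{e^{2\rho}-1}\,u_i$ suffices. Independent uniform rotations of the encodings give $\mathbb E\langle c_i,c_j\rangle^2=O(k)$ for $i\ne j$, and we fix rotations with this property. The uncoded choice needs no rotation.

Node $i$ normally outputs $\bar x_i=\sqrt{v_i}(c_i+\xi_i)$. With probability $1/T$ it outputs a *decoy* instead. It picks $G\in\mathcal G$ uniformly and outputs $G_{ii}\bar x_i$ plus white Gaussian noise of variance $e^{2\rho}\sum_{j\ne i}G_{ij}^2v_j$. This imitates row $i$ of $GX$. Given $u_i$ and $G$, the decoy has law $\mathcal N(G_{ii}\sqrt{v_i}c_i,\sigma_{G,i}^2I_k)$, where
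$$\sigma_{G,i}^2=G_{ii}^2v_i+e^{2\rho}\sum_{j\ne i}G_{ij}^2v_j .$$
With probability tending to $1$, no decoy is used. The mechanism is therefore $D$-faithful.

**Privacy.** Let $f_i(\cdot|u_i)$ be the density of $x_i$ on $\mathbb R^k$. The following estimates hold with probability tending to $1$.

The ratio of $f_i(\cdot|u_i)$ to the conditional density of $\bar x_i$ has mean $1$ at $\bar x_i$. Markov's inequality and the law of large numbers give
$$-\ln f_i(x_i|u_i)\ge\tfrac k2\ln(2\pi e\,v_i)-o(T).$$
Since all cross terms are $o(k)$, we also have $\|(GX)_i-G_{ii}\sqrt{v_i}c_i\|^2\le k\sigma_{G,i}^2+o(k)$. Bounding $f_i$ below by its decoy component, of weight $1/(T|\mathcal G|)$, gives
$$-\ln f_i((GX)_i|u_i)\le\tfrac k2\ln(2\pi e\,\sigma_{G,i}^2)+o(T).$$
The log-likelihood ratio thus satisfies
$$\sum_i\ln\frac{f_i(x_i|u_i)}{f_i((GX)_i|u_i)}-k\ln|\det G|\le k\,\Phi_G(v,\rho)+o(T)$$
with probability at least $1-\delta$ for large $T$. This implies (2). ∎

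The output of this construction is a post-processing of $c_i+\xi_i$, so it keeps any input-privacy guarantee of that Gaussian mechanism. If $\theta=1$ and $v=\mathbf 1$, reconstruction is multiplication by a common scalar. The analyst can then apply it directly to $Y$ without knowing $S$.

**Corollary 1.** *If $\mathcal G$ is invariant under relabeling the nodes, then equal variances are optimal:*
$$\mathcal E(R)=R\inf_{\rho\ge R}\frac{\Phi(\rho)}{\rho},\qquad\Phi(\rho)=\max_G\Phi_G(\mathbf 1,\rho).$$
*Let $D_*=0.27846\ldots$ solve $\ln(1/D_*)=1+D_*$. For the diffusion family with $d$ and $D$ fixed, as $\tau\to0$ and uniformly in $n$,*
$$\mathcal E(R)=\tau^2\psi(D)+O(\tau^4),\qquad
\psi(D)=\begin{cases}1+1/D,&D\le D_*,\\ D_*^{-1}\ln(1/D),&D\ge D_*.\end{cases}\tag{12}$$
*For small $\tau$, the uncoded choice $\theta=1$ is exactly optimal in (9) if $D<D_*$, and is suboptimal if $D>D_*$.*

*Proof.* The function $\max_G\Phi_G(e^{2a},\rho)$ is convex and symmetric in $a$. Averaging $a$ over permutations proves the first claim.

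In (3), only rows $i$ and $j$ differ from the identity. Their diagonal entries are $1+O(\tau^2)$. In each of these rows, the squared off-diagonal entries sum to $\tau^2+O(\tau^4)$. Also $\det G=G_{ii}G_{jj}-\tau^2+O(\tau^4)$. The terms $\ln G_{ii}$ and $\ln G_{jj}$ cancel in $\Phi_G$, leaving
$$\Phi(\rho)=\tau^2(1+e^{2\rho})+O(\tau^4)$$
on bounded intervals of $\rho$.

The function $(1+e^{2\rho})/\rho$ strictly decreases until $e^{-2\rho}=D_*$ and strictly increases afterwards. Since $\Phi$ is convex, the sublevel sets of $\Phi(\rho)/\rho$ are intervals. For small $\tau$, the infimum over $\rho\ge R$ is therefore attained in a fixed bounded interval, and at $\rho=R$ when $D<D_*$. The remaining claims follow from the expansion. ∎

The lower bound extends in three directions.

**Corollary 2.** *Keep the assumptions of Theorem 1.*

*(a) (Every horizon.) Fix any $T$. If a local mechanism has $\mathbb E\|\hat u_i(x_i)-u_i\|^2\le TD$ for all $i$, then the laws of $(U,Y)$ under some adjacent pair have Kullback–Leibler (KL) divergence at least $T\mathcal E(R)$. The same bound holds for every Rényi divergence of order greater than $1$.*

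*(b) (Unlimited noise.) Suppose the $x_i$ are independent and have Lebesgue densities, and $Y$ alone is $(\epsilon_T,\delta)$-DP. With no utility requirement,*
$$\liminf_{T\to\infty}\epsilon_T/T\ge\inf_v\max_G\Phi_G(v,0).$$
*For the diffusion family with $d$ fixed, the right side is $2\tau^2+O(\tau^4)$.*

*(c) (Limited coordination.) Theorem 1(a) still holds if a coordinator who sees $U$, but not $S$, first sends the nodes a common secret message with $e^{o(T)}$ possible values.*

*Proof.* (a) Let $\kappa$ be the largest of the KL divergences, and assume it is finite. Repeat the mechanism on $N$ independent blocks. By the law of large numbers, the result is $(D+\eta)$-faithful, and is $(N(\kappa+\eta),\delta)$-DP for large $N$. Apply the proof of Theorem 1(a) along the horizons $NT$, and let $\eta\to0$. The last claim holds because Rényi divergence is nondecreasing in its order.

(b) Repeat Steps 1 and 3 with constant $w_i$. Now $\iota_i=0$ and $k=T$, so $\theta=1$ throughout.

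(c) Suppose the message has $N$ values. Let $P$ be the joint law under the local mechanism in which each node uses its own independent uniform message. The true joint law is at most $e^{b}P$, where $b=n\ln N=o(T)$. Define all densities and exceptional sets from $P$. The true probability that $(W,X)\in E_G$ is at most $e^{b-\epsilon-t}$. By (2), the true probability that $(W,GX)\in E_G$ is then at most $\delta+e^{b-t}$. The exceptional probabilities for (7) and (8) grow by at most a factor $e^b$. The proof now applies with $t=b+\sqrt T$. ∎

Theorem 1 shows that a fixed budget cannot support a long faithful release. The next theorem determines what such a budget can support. Let each $u_i$ be uniform on $M$ possible traces. Let $M^*$ be the supremum of those $M$ for which, at some horizon $T$, an $(\epsilon,\delta)$-DP local mechanism allows each $u_i$ to be recovered from $x_i$ with probability at least $3/4$.

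**Theorem 2.** *There are absolute constants $c>0$ and $C_0\ge1$ with the following property. Consider the diffusion family, and let $\ell=\ln(1/\delta)$. If $0<\delta\le\min(\epsilon^2,10^{-4})$ and $\epsilon\ge C_0\tau\ell$, then*
$$c\,\frac{\epsilon^2}{\tau^2(\epsilon+\ell)}\le\ln M^*\le400\,\frac{\epsilon^2}{\tau^2(\epsilon+\ell)}.$$
*The lower bound is achieved by a mechanism that is DP for every fixed $U$.*

*Proof.* **Upper bound.** Compare the empty graph with the single edge $\{1,2\}$, and discard the other nodes. Then (2) holds for $G=\left(\begin{smallmatrix}1&-\tau\\-\tau&1\end{smallmatrix}\right)$.

Let $m=\max(1,\lfloor\ell/(4\epsilon)\rfloor)$. The hypotheses give
$$m\tau\le1,\qquad m\epsilon\ge(\epsilon+\ell)/10\ge0.9.$$
Iterating (2) shows that $G^m$ satisfies it with parameters $m\epsilon$ and $\delta_m=\delta\sum_{r=0}^{m-1}e^{r\epsilon}$. If $m>1$, then $\delta_m\le\delta^{3/4}/\epsilon\le\delta^{1/4}$. Thus $\delta_m\le0.1$ in all cases. Moreover, for some $\alpha>0$,
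$$G^m=\alpha\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix},\qquad\gamma=\tanh(m\operatorname{artanh}\tau)\ge\tfrac34m\tau.$$

Apply Lemma 2 to $\{G^m\}$ with $w_i=u_i$, $s=\frac12$ and $t=3$. In each row, put weight $p=\gamma^2/2$ on the off-diagonal entry, so that $|\Lambda|=2$.

Both inputs are recovered with probability at least $9/16$. An independent guess succeeds with probability at most $1/M$, so (8) applies with $b=\ln M$. All exceptional events together have probability at most $0.1+7e^{-3}<9/16$. Hence some outcome satisfies (6), (7), and $\iota_1,\iota_2\ge\ln M-3$.

When the two instances of (7) are substituted into (6), the $a_i$ and $\alpha$ cancel. What remains is
$$m\epsilon+15\ge p(\iota_1+\iota_2)+k\big[-(1-p)\ln(1-p)-\ln(1-\gamma^2)\big]\ge\gamma^2(\ln M-3).$$
Therefore
$$\ln M\le\frac{m\epsilon+18}{\gamma^2}\le\frac{21\cdot16}{9}\,\frac{\epsilon}{m\tau^2}\le\frac{400\,\epsilon^2}{\tau^2(\epsilon+\ell)}.$$

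**Lower bound.** Let $X=C+\Xi$, where the rows of $C$ are codewords of squared norm at most $T$ and $\Xi$ is standard Gaussian. The channel capacity is $\frac12\ln2>\frac14$. Once $T$ exceeds an absolute constant, there is thus a code with $\ln M\ge T/4$ and error probability at most $1/4$ [17].

Fix $C$, and write $G=I+\Delta$. The log-likelihood ratio is
$$L=\tfrac12\|G\Xi+\Delta C\|_F^2-\tfrac12\|\Xi\|_F^2-T\ln|\det G|.$$
By (3), $\Delta$ has two nonzero rows, each of $\ell_1$ norm at most $2\tau$. Hence $\|\Delta C\|_F^2\le8\tau^2T$. The singular values $\sigma_j$ of $G=(I-\tau S')(I-\tau S)^{-1}$ lie in $[\frac13,3]$. The matrix $G^\top G-I$ has rank at most $4$ and norm $O(\tau)$. It follows that
$$\mathbb EL=\tfrac T2\sum_j(\sigma_j^2-1-\ln\sigma_j^2)+\tfrac12\|\Delta C\|_F^2=O(\tau^2T).$$

The fluctuation $L-\mathbb EL$ has two terms. One is Gaussian with variance $O(\tau^2T)$. The other is a centered Gaussian quadratic form with at most $4T$ nonzero eigenvalues, each $O(\tau)$. By Bernstein's inequality, with probability at least $1-\delta$,
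$$L\le C_1\big(\tau^2T+\tau\sqrt{T\ell}+\tau\ell\big)$$
for an absolute constant $C_1$.

Take $T=\lfloor c_1\epsilon^2/(\tau^2(\epsilon+\ell))\rfloor$. Choosing first $c_1$ small and then $C_0$ large makes this bound at most $\epsilon$. Since $\epsilon^2/(\tau^2(\epsilon+\ell))\ge C_0$, it also makes $T$ large enough for the code to exist. ∎

The upper bound involves neither the horizon nor the noise power. Spreading the data over more snapshots therefore does not avoid it.

### 3.1 Notes on Singular Distributions

It remains to prove Lemma 1. We use the following standard combination of the Balog–Szemerédi–Gowers and Freiman theorems [18, Theorem 2.29 and Chapter 5].

**Inverse sumset theorem.** *For each $K$ there is a $K'$ with the following property. Suppose $\mathcal A,\mathcal B\subset\mathbb Z^T$ each have at most $KN$ elements, and some set of at least $N^2/K$ pairs in $\mathcal A\times\mathcal B$ has at most $KN$ distinct sums. Then at least $N/K'$ elements of $\mathcal A$ lie in a progression*
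$$\Big\{d_0+\sum_{l=1}^rn_ld_l:\ n_l\in\{0,\dots,L_l-1\}\Big\},\qquad r\le K',\quad\prod_lL_l\le K'N.\tag{13}$$

*Proof of Lemma 1.* Steps 1–3 show that $\nu$ gives no mass to $\{x_i\in C_i^0\}$. Suppose otherwise. After restricting and normalizing, we may assume that $\nu$ is a probability measure on this set with bounded support. We may also assume that $\nu\le K_0\mu$ and $G_*\nu\le K_0\mu$ for all $G\in\mathcal G_0$, for some constant $K_0$. Draw $X$ from $\nu$.

**Step 1: entropies.** For a mesh $\zeta>0$, write $[z]=\lfloor z/\zeta\rfloor$ coordinatewise, and let $\mathsf H(z)$ be the Shannon entropy of $[z]$. Implied constants in this proof may depend on everything except $\zeta$. If $z'$ is a fixed linear function of $z$, then $[z]$ determines $[z']$ up to $O(1)$ choices.

The laws of $X$ and $GX$ are within KL divergence $\ln K_0$ of a product measure, and $G$ is invertible. Hence
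$$\sum_l\mathsf H((GX)_l)=\mathsf H(X)+O(1)=\sum_l\mathsf H(x_l)+O(1).\tag{14}$$
For any index set $J$, the rows inside and outside $J$ have mutual information at most $\ln K_0$. Conditioning on $[x_j]$ for $j\notin J$ therefore gives
$$\mathsf H((GX)_l)\ge\mathsf H\Big(\sum_{j\in J}G_{lj}x_j\Big)-O(1).\tag{15}$$

Take $J=\{l\}$. Since $G_{ll}\ne0$, comparison with (14) gives $\mathsf H((GX)_l)=\mathsf H(x_l)+O(1)$ for every $l$. Next take $J=\{j\}$. This gives $\mathsf H(x_l)\ge\mathsf H(x_j)-O(1)$ whenever $G_{lj}\ne0$. By strong connectivity, all the $\mathsf H(x_l)$ equal a common value $\bar h=\bar h(\zeta)$ up to $O(1)$.

Choose $G$ and $j\ne i$ with $G_{ij}\ne0$. Set
$$y_1=[G_{ii}x_i],\qquad y_2=[G_{ij}x_j],\qquad y_3=y_1+y_2.$$
Each has entropy at most $\bar h+O(1)$; for $y_3$, use (15) with $J=\{i,j\}$. Any two determine the third, and their joint entropy is $2\bar h+O(1)$. Thus all three pairwise mutual informations are $O(1)$.

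**Step 2: a progression.** Let $p_1,p_2,p_3$ be the marginal mass functions, and let $p_{12}$ be that of $(y_1,y_2)$. An information density with mean $I$ has mean absolute value at most $I+2$. By Markov's inequality, with probability at least $\frac12$,
$$p_{12}(y_1,y_2)\asymp p_1(y_1)p_2(y_2)\asymp p_1(y_1)p_3(y_3)\asymp p_2(y_2)p_3(y_3).$$
Call such pairs $(y_1,y_2)$ *good*. They satisfy $p_1(y_1)\asymp p_2(y_2)\asymp p_3(y_3)$.

For $N=1,2,4,\dots$, let $\pi_N$ be the probability that the pair is good and $1/(2N)<p_1(y_1)\le1/N$. Then
$$\pi_N\lesssim\Pr[p_1(y_1)\asymp1/N]\,\Pr[p_2(y_2)\asymp1/N].$$
Each factor has a bounded sum over $N$, so $\sum_N\sqrt{\pi_N}=O(1)$. Since $\sum_N\pi_N\ge\frac12$, some $N$ has $\pi_N\gtrsim1$.

At this level there are $\gtrsim N^2$ good pairs, and they use $O(N)$ values of each of $y_1,y_2,y_3$. The inverse sumset theorem gives a progression (13) containing $\gtrsim N$ points of $p_1$-mass at least $1/(2N)$.

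Let $\sigma_\zeta$ be the law of $\zeta(d_0+\sum_ln_ld_l)$ with independent uniform $n_l$. We have shown that $\sigma_\zeta$ and the law of $\zeta y_1$ dominate a common measure of mass $\gtrsim1$.

**Step 3: the limit.** Let $\zeta\to0$ along a subsequence on which $r$ is fixed and each $L_l$ is either constant or tends to infinity. By the pigeonhole principle, we can fix the values of those $n_l$ whose $L_l$ is constant, absorb them into $d_0$, and keep a common mass of at least some $c_0>0$.

This mass lies in a fixed ball, of diameter $b$ say. Conditioning on all but one of the remaining $n_l$ gives, when $d_l\ne0$,
$$c_0\le\frac1{L_l}+\frac{b}{\zeta L_l\|d_l\|}.$$
Thus the vectors $\zeta L_ld_l$ are bounded, and so is $\zeta d_0$.

Along a further subsequence, $\sigma_\zeta$ converges weakly to an affine image of the uniform law on a cube. This limit is absolutely continuous on an affine subspace. The common parts have a subsequential limit of mass at least $c_0$, dominated both by this limit and by the law of $G_{ii}x_i$. But the law of $x_i$ is at most $K_0\mu_i^0$, and so has no such component. This is a contradiction.

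**Step 4: a common direction.** Return to the original $\nu$. It is now a countable sum of restrictions $\nu'$ to sets $\prod_iC_{i,A_i}$. Take a nonzero $\nu'$, and let $V_i$ be the direction of $A_i$. Then $\nu'$ is absolutely continuous on $\prod_iA_i$.

The $i$th marginal of $G_*\nu'$ is absolutely continuous on an affine subspace $A_i'$ with direction
$$V_i'=\sum_{j:\,G_{ij}\ne0}V_j\supset V_i .$$
This marginal is also absolutely continuous with respect to $\mu_i$, so it is carried by $C_{i,A_i'}$. Since $G_*\nu'\ll\mu$, the measure $G_*\nu'$ is absolutely continuous on $\prod_iA_i'$.

However, $G_*\nu'$ is carried by an affine subspace of dimension $\sum_i\dim V_i$. Hence $V_i'=V_i$ for every $i$, which means $V_j\subset V_i$ whenever $G_{ij}\ne0$. Strong connectivity makes all the $V_i$ equal. ∎

## 4. Numerical Evaluation

We evaluate the leading term of (12) at the coupling $\tau=0.01$ used in [1], taking $S$ to be an adjacency matrix. These are values of the formulas, not simulation results.

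For comparison, the plain Gaussian mechanism $x_i=\sqrt{1/D-1}\,u_i+\xi_i$ has MSE $D$. Its KL divergence per snapshot is
$$\operatorname{tr}(G-I)+\frac{\|G-I\|_F^2}{2D}-\ln\det G=\tau^2(1+1/D)+O(\tau^4).$$

| MSE $D$ | Plain Gaussian loss$/\tau^2$ | Optimal loss$/\tau^2$ | Fraction $\theta$ | Snapshots per nat of loss |
|---|---|---|---|---|
| 0.01 | 101 | 101 | 1 | 99 |
| 0.1 | 11 | 11 | 1 | 910 |
| 0.5 | 3 | 2.49 | 0.54 | 4,000 |
| 0.9 | 2.11 | 0.38 | 0.08 | 26,000 |

By Corollary 2(a), every local mechanism with 1% MSE incurs a KL divergence of about one nat or more for some edge within 100 snapshots. For $D\le D_*$, the plain Gaussian mechanism matches this lower bound to leading order at every horizon.

The plateau reported in [1] also has a counterpart for other noise laws. By Corollary 2(b), independent rows with densities lose at least about $2\tau^2$ per snapshot asymptotically, whatever the noise scale.

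## 5. Conclusion

We determined the optimal asymptotic trade-off between MSE and network privacy for local input mechanisms, assuming a finite coupled family of invertible filters, white Gaussian inputs known to the adversary, and $0<\delta\le1/(3n)$. The privacy loss grows linearly in the horizon at the rate (9), and a Gaussian construction attains that rate. For diffusion filters in the range of Theorem 2, a fixed budget caps the total information that a node can convey, and we found this cap up to absolute constants.

These results do not cover general spatially correlated noise or nonlinear power flow. Within the model of Theorem 1, Corollary 2(c) shows that a common secret message cannot improve on (9) unless its length grows linearly in the horizon.
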